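\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cone}{\mathcal{G}}
\newcommand{\feat}{\mathcal{X}}
\newcommand{\deferred}[1]{\noindent$\blacktriangleright$ Proof in App.~\ref{#1}.}

\title{The Price of Exact Diverse Sampling from Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $K$-DPP over strings specifies what a diverse set of outputs should look like, but a language model supplies only independent strings. We determine how many of them an exact sample costs, when the proposal is unknown and the importance weights have a known upper bound. The price is a number $\Lambda$, a ratio of elementary symmetric polynomials in the spectrum of the dual kernel. A sampler that sees only the drawn strings and their weighted embeddings, and is always exact, needs at least $\Lambda M$ expected draws to return $M$ independent sets, on every instance. We construct one that uses $(1+o(1))\Lambda M$ as $M\to\infty$ in fixed dimension. With unit weights and isotropic embeddings, $\Lambda=K$, so almost no draw is wasted. This theorem, which counts draws and not computation, also covers every homogeneous strongly Rayleigh target. For a single $K$-DPP set, we give an exact sampler with $O(\Lambda\log 2K)$ expected draws and polynomially many expected real arithmetic operations. The logarithm is necessary in the worst case when the embedding dimension is at least $2K$.
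\end{abstract}

\section{Introduction}

A pollster who wants a balanced panel can only call people at random and then decide whom to seat. Diverse generation works under the same constraint. The language model returns independent strings, each one is expensive, and any diversity has to come from selection.

\citet{source} propose a precise target for this selection: a determinantal point process of size $K$ ($K$-DPP) over all strings. Their sampler, \texttt{PoolDPP}, runs a $K$-DPP on an importance-weighted pool of $N$ draws. They bound its KL error by $K^2\rho/(N-K+1)$, where $\rho\ge1$ measures the mismatch of the proposal. Their experiments keep $3$ or $10$ strings out of $100$ to $400$, and drawing the pool takes most of the time.

How much of the bias, and how much of the waste, is unavoidable? Earlier work gives partial answers. Intermediate sampling removes the bias by rejection, using pools at least quadratic in $K$ and a precomputed approximation of the kernel \citep{der19,cdv20}. \citet{alv22} reach nearly linear pools for strongly Rayleigh targets, but their samples are approximate and they need a finite base set with overestimates of the marginals. The closest work is by \citet{dwh19}, who sample exactly from an unknown distribution when the embedding dimension equals $K$. In our notation, they use $O(\Lambda K)$ draws per set, given the covariance to relative error $1/\sqrt{2K}$. They note that the classical sampler uses $O(\Lambda\log K)$ draws if the covariance is known exactly.

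We find the optimal cost, including its constant. Suppose that the weights are bounded by a known number and that the sampler sees only strings and weighted embeddings. Then the long-run price of an exact, independent set is $\Lambda$ draws, with $\Lambda$ given by Eq.~\eqref{eq:price}. One sampler attains this rate on all instances, and no always-exact sampler beats it on any instance (Theorem~\ref{thm:rate}). With unit weights, $\Lambda$ is at most $K$ divided by the share of the embeddings' second moment that lies outside the top $K-1$ directions. If that share is one half, an exact diverse set asymptotically costs at most twice as much as $K$ independent strings.

The sampler removes sets one at a time from a single pool. Each removal biases what remains, by an amount that depends on the unknown proposal. The key observation is that this bias can be tracked exactly by the fundamental solutions of a hyperbolic differential operator, and that their positivity makes the selection rule a valid probability.

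This sampler has a long start-up, so we treat a single set separately. There, $O(\Lambda\log 2K)$ draws suffice in every embedding dimension $D$, with polynomial expected work (Theorem~\ref{thm:one}). For $D\ge2K$ this order is optimal in the worst case (Theorem~\ref{thm:log}).

\section{Language Modeling}

Let $q$ be a \textbf{proposal} distribution on a countable set of strings. Each string $y$ has a \textbf{quality} $\kappa(y)\ge0$ and a unit-norm \textbf{embedding} $\phi(y)\in\R^D$. We assume that $\kappa=wq$, where the \textbf{importance weight} $w$ has a known upper bound. Rescaling $\kappa$ does not change the target, so we take $w\le1$ and put
\[
v(y)=\sqrt{w(y)}\,\phi(y),\qquad |v(y)|\le1 .
\]
In \citet{source}, $\kappa=p^{1/T}$ for a language model $p$, and $q$ is ancestral sampling at local temperature $T'$ with a length cap. Then $w(y)$ is $p(y)^{1/T-1/T'}$ times the product of the local normalizers along $y$. So $w\le1$ whenever $T\le T'\le1$, and $w\equiv1$ when $T=T'=1$.

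\paragraph{Access model.}
An \textbf{instance} consists of a countable base set, a proposal, and a feature for each string, here $v(y)$. A \textbf{sampler} requests i.i.d.\ draws from $q$, sees each drawn string with its feature, and returns sets of strings that it has drawn. It is told nothing else about the instance. It is \textbf{exact} if its output has the target law on every instance. We write $N$ for its total number of draws.

\section{Determinantal Point Processes}\label{sec:dpp}

\paragraph{The target.}
The \textbf{dual kernel} is $C=\E_q[vv^\top]$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_D$. We assume that its rank is at least $K$. Write $e_k$ for the $k$th elementary symmetric polynomial, applied to the eigenvalues when its argument is a matrix. Let $\Delta(S)$ be the Gram determinant of $(v(y))_{y\in S}$. The $K$-DPP \citep{kt12} is
\begin{equation}\label{eq:target}
P(S)=\frac{\Delta(S)\prod_{y\in S}q(y)}{e_K(C)},\qquad |S|=K .
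\end{equation}

\paragraph{The price.}
Define
\begin{equation}\label{eq:price}
\Lambda=\frac{e_{K-1}(\lambda_1,\dots,\lambda_{D-1})}{e_K(\lambda_1,\dots,\lambda_D)} .
\end{equation}
This is the top eigenvalue of $\nabla\log e_K(C)$. The ratio $\Lambda/K$ appears in \citet{source} as the constant $C_0$, which they use to show that $\rho$ is finite. We have
\begin{equation}\label{eq:range}
K\le\Lambda\le\frac{e_{K-1}(C)}{e_K(C)}\le\frac{K}{\sum_{i\ge K}\lambda_i}.
\end{equation}
The first inequality follows from $\tr(C\,\nabla\log e_K(C))=K$ and $\tr C\le1$. The last follows from $Ke_K=\sum_{|J|=K-1}\prod_{j\in J}\lambda_j\sum_{i\notin J}\lambda_i$. If $C=\mathbf I/D$, then $\Lambda=K$.

\paragraph{Hyperbolic targets.}
Our first theorem needs less than a determinant. Let $g$ be a homogeneous polynomial of degree $K\ge1$ on a Euclidean space of dimension $d$. It is \textbf{hyperbolic} if there is a $C_\circ$ with $g(C_\circ)>0$ such that $s\mapsto g(X+sC_\circ)$ has only real roots for every $X$. Let $\cone$ be the component of $\{g\ne0\}$ that contains $C_\circ$. By \citet{gar59}, $\cone$ is a convex cone, and for every $C\in\cone$ and every $X$,
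\begin{equation}\label{eq:eigs}
g(C+sX)=g(C)\prod_{j=1}^K(1+s\alpha_j)
\end{equation}
with real $\alpha_j=\alpha_j(X;C)$. Moreover, $X\in\overline\cone$ exactly when all $\alpha_j\ge0$.

Call $X\in\overline\cone$ \textbf{rank one} if $g$ is affine on every line parallel to $X$. Fix a compact set $\feat$ of rank-one elements; the sampler knows $g$ and $\feat$. An instance now has features $X(y)\in\feat$ with $C=\E_q[X(y)]\in\cone$. For finitely many rank-one elements, $g(\sum_iz_iX_i)$ is multiaffine and homogeneous in $z$, so
\begin{equation}\label{eq:expand}
g\Big(\sum_iz_iX_i\Big)=\sum_{|I|=K}\Delta(I)\prod_{i\in I}z_i,
\qquad \Delta(I)=g\Big(\sum_{i\in I}X_i\Big)\ge0 .
\end{equation}
Also, $\Delta(I)=0$ if $I$ repeats a feature. The target and its price are
\begin{equation}\label{eq:general}
P(S)=\frac{\Delta(S)\prod_{y\in S}q(y)}{g(C)},\qquad
\Lambda=\max_{X\in\feat}\ip{\nabla\log g(C)}{X}.
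\end{equation}
There are two main examples.
\begin{itemize}
\item \emph{$K$-DPPs.} Take $g=e_K$ on symmetric matrices, so that $d=D(D+1)/2$, and take $\feat=\{vv^\top:|v|\le1\}$. This $g$ is hyperbolic because it is a multiple of a derivative of $\det$ in the direction $\mathbf I$. Eq.~\eqref{eq:general} reduces to Eqs.~\eqref{eq:target} and \eqref{eq:price}.
\item \emph{Homogeneous strongly Rayleigh measures} \citep{bbl09}. Take $g$ to be the generating polynomial and $\feat$ the coordinate vectors. Then $P$ is the measure tilted by the unknown field $q$. If $q$ has full support, $\Lambda=\max_yP(y\in S)/q(y)$.
\end{itemize}

\section{Pool-Based Inference}\label{sec:alg}

A \textbf{pool of intensity $t$} is a multiset $B$ of $\mathrm{Poisson}(t)$ draws. The letter $I$ ranges over sets of $K$ positions in the pool. For any function $H\ge0$ of pools and any $K$-set $S$, the Mecke formula gives
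\begin{equation}\label{eq:mecke}
\E\sum_{I\text{ with strings }S}\Delta(I)\,H(B\setminus I)=P(S)\cdot t^Kg(C)\,\E[H(B)] .
\end{equation}
So a rule is exact, conditionally on selecting anything, if it selects $I$ with probability $\Delta(I)$ times a function of \emph{the rest of the pool}. The difficulty is to make these probabilities sum to at most $1$ on every pool, while keeping the sum large on typical pools.

\paragraph{Many sets.}
We may assume that $g$ is not constant along any direction, by passing to a quotient. Let $\cone^*=\{W:\ip WX\ge0\text{ for all }X\in\cone\}$. For large $n$, the \textbf{Riesz kernel} $\nu_n$ is the function on $\cone^*$ with
\begin{equation}\label{eq:riesz}
\int e^{-\ip WC}\nu_n(W)\,dW=g(C)^{-n}\qquad\text{for all }C\in\cone .
\end{equation}
It is nonnegative (Lemma~\ref{lem:pos}), so $\nu_n^C(dW)=g(C)^ne^{-\ip WC}\nu_n(W)\,dW$ is a probability law. Define the \textbf{height} $h(W)=\max_{X\in\feat}\ip WX$ and, for a given $t$,
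\begin{equation}\label{eq:H}
H_n(B)=\int_{h(W)<t}\ \prod_{y\in B}\Big(1-\frac{\ip W{X(y)}}t\Big)\,\nu_n(W)\,dW .
\end{equation}
The function $H_n$ does not involve $q$. One can read $\ip W{X(y)}$ as the intensity already used up at $y$, as in the soft local times of \citet{pt15}.

Given $M$ and $\varepsilon\in(0,1]$, put $\delta=\varepsilon/10$ and $n=\max\{(d+6)^3,\lceil d/\delta^3\rceil\}$. The sampler \texttt{ManySets} repeats the following attempt until it succeeds.
\begin{enumerate}
\item Draw independent $W,W'\sim\nu_n^C$ (Lemma~\ref{lem:start}). Set $t=\frac{1+\delta}{1-\delta}\cdot\frac{n+M}{n}\,h(W')$. Fail if $h(W)\ge t$.
\item Draw a pool of intensity $t$. Keep each member $y$ with probability $1-\ip W{X(y)}/t$, and call the result $B$.
\item For $j=1,\dots,M$, select $I$ with probability
\begin{equation}\label{eq:rule}
t^{-K}\Delta(I)\,\frac{H_{n+j}(B\setminus I)}{H_{n+j-1}(B)},
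\end{equation}
and fail with the remaining probability. Let $S_j$ be the strings of $I$, and delete $I$ from $B$.
\item Return $S_1,\dots,S_M$.
\end{enumerate}

\paragraph{One set.}
This sampler is specific to $K$-DPPs. Put
\[
m=\lceil\log_2K\rceil+5,\qquad f(x)=\sum_{j=1}^m\frac{x^j}{j},\qquad F=e^{-f}.
\]
On $[0,1)$ we have $f\le-\log(1-x)$ and $f'=(1-x^m)/(1-x)$. Hence, for all $x\ge0$,
\begin{equation}\label{eq:F}
F(x)\ge1-x,\qquad -F'(x)\ge1-x^m .
\end{equation}
So $F$ is a smooth version of the uniform survival function. For a single string, \citet{spj26} show the advantage of a race with uniform variables over importance resampling.

Let $R=2^{19}K^2D$. For a multiset $B'$, a scale $s>0$ and $z\in\Cx^D$, write
\[
x_y=s|v(y)^\top z|^2,\qquad V(z)=|z|^2+\sum_{y\in B'}f(x_y),\qquad \Sigma=\sum_{y\in B'}v(y)v(y)^\top .
\]
Let $\gamma=\gamma_{B',s}$ be the law with density proportional to $e^{-V}$, and let $\Omega=\{V\le R\}$. Let $\Pi_I$ be the orthogonal projection onto the span of $(v(y))_{y\in I}$, and define
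\begin{align*}
\omega_I(z)&=|\Pi_Iz|^2\prod_{y\in I}\big(-F'(x_y)\big),\\
\psi(B',s)&=\tfrac18\Big(K-\tfrac1{16}-\tr\big[s\Sigma(2\mathbf I+s\Sigma)^{-1}\big]\Big)_+\,\mathbf 1\{s^{-1}+\lambda_{\min}(\Sigma)\ge8m\}.
\end{align*}
The sampler \texttt{OneSet} runs the following trial at $t=1,\,1+c,\,(1+c)^2,\dots$ until it accepts. Here $c>0$ is a small absolute constant.
\begin{enumerate}
\item Draw a pool $B$ of intensity $t$. Reject if its features span fewer than $K$ dimensions.
\item Draw a standard complex Gaussian matrix $G\in\Cx^{K\times D}$ and put $a_y=Gv(y)$. With $x_y=|a_y^*\zeta|^2$, draw $\zeta\in\Cx^K$ from the density
\begin{equation}\label{eq:rho}
\varrho(\zeta)=\pi^{-K}\exp\Big(-\sum_{y\in B}f(x_y)\Big)\det\Big(\sum_{y\in B}f'(x_y)\,a_ya_y^*\Big).
\end{equation}
\item Draw $I$ with probability proportional to $|\det(a_y)_{y\in I}|^2\prod_{y\in I}f'(x_y)$. This is a finite projection DPP.
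\item Put $s=|\zeta|^2$ and $B'=B\setminus I$. Accept the strings of $I$ with probability $\psi(B',s)\,\gamma(\Omega)/\E_\gamma[\omega_I]$.
\end{enumerate}
The two definitions of $x_y$ agree at $z=G^*\zeta/|\zeta|$.

\section{Algorithm Analysis}

\paragraph{The optimal rate.}
Three lemmas show that \texttt{ManySets} is well defined. In all three, $n\ge(d+6)^3$ is an integer.

\begin{lemma}[Positivity]\label{lem:pos}
There is a continuous $\nu_n\ge0$, supported in $\cone^*$, that satisfies Eq.~\eqref{eq:riesz}. If $W\sim\nu_n^C$, then $\E\big[(h(W)/(n\Lambda)-1)^2\big]\le d/n$.
\end{lemma}
\deferred{app:pos}

The kernels are due to \citet{gar51}. Their positivity was studied by \citet{ss14}, conjectured for large exponents by \citet{msuz16}, and proved for elementary symmetric polynomials by \citet{kms19}. We include a saddle-point proof of the form we need and claim no priority for it.

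\begin{lemma}[The rule is a probability]\label{lem:rule}
For every finite pool $B$ and every $t>0$,
$\sum_It^{-K}\Delta(I)H_{n+1}(B\setminus I)\le H_n(B)<\infty$.
\end{lemma}
\deferred{app:rule}

\begin{lemma}[Start-up]\label{lem:start}
An exact sample from $\nu_n^C$ can be generated with $O(n^3K^5\Lambda)$ expected draws, without knowing $C$ or $\Lambda$.
\end{lemma}
\deferred{app:start}

\begin{theorem}[The price of a set is $\Lambda$]\label{thm:rate}
Fix a hyperbolic $g$ in dimension $d$ and a compact set $\feat$ of rank-one features. Consider exact samplers for $M$ independent sets from $P$.
\begin{enumerate}
\item[(a)] Every such sampler has $\E[N]\ge\Lambda M$ on every instance.
\item[(b)] For every $\varepsilon\in(0,1]$, \texttt{ManySets} is exact, uses each draw in at most one set, and satisfies on every instance
\[
\E[N]\le(1+\varepsilon)\Lambda M+O(\Lambda\,d^{14}\varepsilon^{-9}),
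\]
with an absolute implied constant.
\end{enumerate}
In particular, $\varepsilon=M^{-1/10}$ gives $\E[N]/M\to\Lambda$.
\end{theorem}
\deferred{app:rate}

\begin{remark}[Knowing the proposal]
Suppose that the maximum in Eq.~\eqref{eq:general} is attained at a string $y$ with $q(y)>0$. Then $P(y\in S)=\Lambda q(y)$. By Wald's identity, a sampler that uses each draw at most once needs $\Lambda M$ expected draws even if it is told $q$. On such instances, not knowing $q$ costs nothing to first order.
\end{remark}

\begin{remark}[Attractive targets cost more]
Let the target be $K$ i.i.d.\ draws conditioned to fall in the same one of two visible classes. With equal class masses, each string appears $Kq(y)$ times per sample on average, so counting would allow $K$ draws per sample. Now move mass $\delta$ between the classes. One draw changes by $(2+o(1))\delta^2$ in KL divergence, and one target sample changes by at least $(2+o(1))K^2\delta^2$. Data processing and Wald's identity give $\E[N]\ge K^2M$. So for general targets the marginals do not determine the price.
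\end{remark}

\paragraph{A single set.}
Two lemmas show that \texttt{OneSet} is well defined.

\begin{lemma}[Mass identity]\label{lem:mass}
If the $a_y$ span $\Cx^K$, then $\varrho$ in Eq.~\eqref{eq:rho} is a probability density.
\end{lemma}
\deferred{app:mass}

This is a dimensional-reduction identity of the kind found by \citet{ps79} and \citet{bi03}. We prove it by a flow, in the spirit of \citet{kw09}, because the flow also samples from $\varrho$.

\begin{lemma}[Uniform floor]\label{lem:floor}
We have $\gamma(\Omega)\ge1/2$. Define
\[
\bar\omega_I=R^{-1}\mathbf 1_\Omega\,|\Pi_Iz|^2\prod_{y\in I}\min\{1,-F'(x_y)\},
\]
so that $0\le\bar\omega_I\le1$ and $R\bar\omega_I\le\omega_I$. If $\Delta(I)>0$ and $\psi(B',s)>0$, then
$R\,\E_\gamma[\bar\omega_I]\ge2\psi(B',s)+1/128$.
\end{lemma}
\deferred{app:floor}

\begin{theorem}[One exact set]\label{thm:one}
On every $K$-DPP instance with $w\le1$, \texttt{OneSet} returns an exact sample, and $\E[N]=O(\Lambda\log2K)$ with an absolute constant. It can be implemented with $\mathrm{poly}(D,\Lambda)$ expected operations. An operation is real arithmetic, a comparison, a square root, an exponential, a logarithm, or a uniform or Gaussian variate.
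\end{theorem}
\noindent$\blacktriangleright$ Proof in Apps.~\ref{app:one} and \ref{app:time}.

\begin{theorem}[The logarithm is needed]\label{thm:log}
There are absolute constants $K_0,c_0>0$ with the following property. Let $K\ge K_0$, $D\ge2K$ and $L\ge4K$. Suppose that a sampler is within total variation $1/2$ of the $K$-DPP on all instances with $w\le1$ and $\Lambda\le L$. Then $\E[N]\ge c_0L\log K$ on one of them.
\end{theorem}
\deferred{app:log}

\section{Conclusion}

With bounded weights, the bias of pool-based diverse sampling can be removed entirely. One exact set costs $O(\Lambda\log2K)$ draws, and in the long run the optimal cost per set is exactly $\Lambda$.

\paragraph{Limitations.}
The results are theoretical and the constants are large. \texttt{ManySets} amortizes over sets for one prompt, its start-up is a high-degree polynomial in the dimension, and we do not bound its running time. A loose bound on the weights inflates $\Lambda$ proportionally, and at $T>1$ a useful bound may not exist. The lower bounds do not apply to samplers that also exploit token-level access or the values $q(y)$. For a single set on a given instance, a factor $\log 2K$ remains between Theorems~\ref{thm:rate}(a) and \ref{thm:one}.

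\appendix
\section{Deferred Proofs}

For $C\in\cone$, Eq.~\eqref{eq:eigs} gives $\ip{\nabla\log g(C)}X=\sum_j\alpha_j$. It also defines the quadratic form
\[
\|X\|_C^2=-\partial_X^2\log g(C)=\sum_j\alpha_j^2 .
\]
If $\|X\|_C=0$, then $\pm X\in\overline\cone$, so $\partial_Xg$ vanishes on $\cone$ and hence everywhere. We have removed such directions. Thus $\|\cdot\|_C$ is a norm, $\overline\cone$ contains no line, and $\cone^*$ has nonempty interior.

For any $Y$, both $\|Y\|_C\,C\pm Y$ lie in $\overline\cone$. Therefore
\begin{equation}\label{eq:dikin}
|\ip WY|\le\|Y\|_C\,\ip WC\qquad\text{for }W\in\cone^* .
\end{equation}
Now let $C$ be the mean feature of the instance. A rank-one $X$ has at most one nonzero $\alpha_j$. Together with Euler's identity, this gives
\begin{equation}\label{eq:norms}
\|X\|_C=\ip{\nabla\log g(C)}X\le\Lambda\ \text{ on }\feat,\qquad \E_q\|X(y)\|_C=K .
\end{equation}
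In particular, $K\le\Lambda$. Also $K\le d$, because by Eq.~\eqref{eq:expand} the features of a set with $\Delta>0$ are linearly independent.

\subsection{Proof of Lemma~\ref{lem:pos}}\label{app:pos}

\paragraph{Existence.}
By Eq.~\eqref{eq:eigs}, $|g(C+iX)|\ge g(C)(1+\|X\|_C^2)^{1/2}$ for any $C\in\cone$. Since $n>d$, the integral
\begin{equation}\label{eq:fourier}
\nu_n(W)=(2\pi)^{-d}\int e^{\ip W{C+iX}}g(C+iX)^{-n}\,dX
\end{equation}
converges absolutely and is real and continuous. By Cauchy's theorem, it does not depend on $C\in\cone$. If $\ip WC<0$ for some $C\in\cone$, scaling $C$ to infinity shows that $\nu_n(W)=0$. So $\nu_n$ is supported in $\cone^*$. Using $C/2$ in Eq.~\eqref{eq:fourier} shows that $e^{-\ip WC}\nu_n(W)$ decays exponentially on $\cone^*$. Fourier inversion then gives Eq.~\eqref{eq:riesz}.

\paragraph{Sign.}
By continuity, it suffices to treat $W$ in the interior of $\cone^*$. The function $C\mapsto\ip WC-n\log g(C)$ on $\cone$ tends to infinity at the boundary and at infinity. Use a minimizer $C$ in Eq.~\eqref{eq:fourier}. Then $\ip WX=n\sum_j\alpha_j$, so $\nu_n(W)$ is a positive multiple of
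\[
\int\prod_j(1+\alpha_j^2)^{-n/2}\cos\Big(n\sum_j(\alpha_j-\arctan\alpha_j)\Big)\,dX .
\]
Choose coordinates in which $r=\|X\|_C$ is the Euclidean norm. The product lies between $e^{-nr^2/2}$ and $(1+r^2)^{-n/2}$. The phase has absolute value at most $nr^3/3$. Since $\cos\theta\ge1-\theta^2/2$, the integral is at least
\[
\int e^{-nr^2/2}dX-\frac{n^2}{18}\int\frac{r^6\,dX}{(1+r^2)^{n/2}}
=\Big(\frac{2\pi}n\Big)^{d/2}-\frac{n^2\pi^{d/2}}{18}\cdot\frac{\Gamma(\frac d2+3)}{\Gamma(\frac d2)}\cdot\frac{\Gamma(\frac{n-d-6}2)}{\Gamma(\frac n2)} .
\]
We use $\Gamma(x+a)\ge x^a\Gamma(x)$ for $a\ge1$. The ratio of the second term to the first is then at most
\[
\frac{d(d+2)(d+4)}{18n}\Big(1-\frac{d+6}n\Big)^{-(d+6)/2}\le\frac1{18}\cdot\frac{14}{13}<1 .
\]

\paragraph{Height.}
Differentiate Eq.~\eqref{eq:riesz}. Under $\nu_n^C$, the mean of $W$ is $n\nabla\log g(C)$, and the variance of $\ip WX$ is $n\|X\|_C^2$. In the norm dual to $\|\cdot\|_C$, this gives $\E\|W-\E W\|_*^2=nd$. Finally, $h(\E W)=n\Lambda$, and Eq.~\eqref{eq:norms} gives $|h(W)-h(\E W)|\le\Lambda\|W-\E W\|_*$. \qed

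\subsection{Proof of Lemma~\ref{lem:rule}}\label{app:rule}

Comparing Laplace transforms shows that $g(\nabla)\nu_{n+1}=\nu_n$ as distributions. Hence
\begin{equation}\label{eq:parts}
\int\big(g(-\nabla)\Psi\big)\,\nu_{n+1}=\int\Psi\,\nu_n
\end{equation}
for every smooth $\Psi$ whose support meets $\cone^*$ in a compact set.

Choose a finite $\feat_0\subseteq\feat$ that contains the features of $B$ and whose sum lies in $\cone$. This is possible because $C\in\cone$ lies in the convex hull of $\feat$. The set of $W\in\cone^*$ with $\ip WX\le t$ for all $X\in\feat_0$ is then compact, so $H_n(B)<\infty$. Let $\chi:\R\to[0,1]$ be smooth, nonincreasing, and zero on $[t,\infty)$. Put
\[
\Psi(W)=\prod_{y\in B}\Big(1-\frac{\ip W{X(y)}}t\Big)\prod_{X\in\feat_0}\chi(\ip WX).
\]
This has the form $\prod_iF_i(\ip W{X_i})$ with rank-one $X_i$. By the chain rule and Eq.~\eqref{eq:expand},
\[
g(-\nabla)\Psi=\sum_{|J|=K}\Delta(J)\prod_{i\in J}(-F_i')\prod_{i\notin J}F_i .
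\]
Every term is nonnegative. Indeed, where a factor from $B$ is negative, the matching $\chi$ and $\chi'$ both vanish.

Keep only the terms in which $J$ consists of positions of $B$, and apply Eq.~\eqref{eq:parts}. This gives the claimed inequality with $\prod_{X\in\feat_0}\chi(\ip WX)$ in place of $\mathbf 1\{h(W)<t\}$. Let $\chi$ increase to $\mathbf 1_{(-\infty,t)}$, and then let $\feat_0$ increase to a dense subset of $\feat$. The set $\{h=t\}$ is null because $h$ is homogeneous. Dominated convergence finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:start}}\label{app:start}

Put $k=nK$ and $\Theta=\{\theta\in\cone^*:h(\theta)=1\}$. This set is compact because $h(\theta)\ge\ip\theta C$. By homogeneity of Eq.~\eqref{eq:riesz}, writing $W=r\theta$ turns $\nu_n(W)\,dW$ into $r^{k-1}dr\,\sigma(d\theta)$, for a known finite measure $\sigma$ on $\Theta$. Under $\nu_n^C$, the direction $\theta$ has law proportional to $\ip\theta C^{-k}\sigma(d\theta)$. Given $\theta$, the radius is Gamma with shape $k$ and rate $\ip\theta C$.

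A \emph{$\theta$-draw} samples from $q$, keeps the string with probability $\ip\theta{X(y)}$, and repeats until one is kept. By Eqs.~\eqref{eq:dikin} and \eqref{eq:norms}, its expected cost is $1/\ip\theta C\le\Lambda$. To sample the radius, give the draws the arrival times of a unit-rate Poisson process and report the time of the $k$th kept draw. It remains to sample $\theta$.

\paragraph{The procedure.}
Try $b=1,2,4,\dots$ until the following round succeeds.
\begin{enumerate}
\item Let $\widehat C$ be the mean feature of $b$ draws. Fail unless $\min_{\theta\in\Theta}\ip\theta{\widehat C}\ge1/b$.
\item Draw $\theta$ from the law proportional to $\ip\theta{\widehat C}^{-k}\sigma(d\theta)$.
\item Run $k$ independent tests, and succeed if all pass. In a test, let $C'$ be the mean feature of one $\theta$-draw and $b-1$ ordinary draws. Pass with probability
\[
\mu(C')\,\frac{\ip\theta{\widehat C}}{\ip\theta{C'}},\qquad\text{where }\ \mu(C')=\min_{\theta'\in\Theta}\frac{\ip{\theta'}{C'}}{\ip{\theta'}{\widehat C}} .
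\]
\end{enumerate}

\paragraph{Exactness.}
The tests use the size-biased design of \citet{mid52}. By symmetry, the law of $C'$ has density $\ip\theta{C'}/\ip\theta C$ with respect to the law of a mean of $b$ ordinary draws. So a test passes with probability $\bar\mu\,\ip\theta{\widehat C}/\ip\theta C$, where $\bar\mu$ is the expectation of $\mu$ under the latter law. The factor $\bar\mu$ does not depend on $\theta$. Given success, $\theta$ therefore has the required law, whatever $b$ and $\widehat C$ are.

\paragraph{Cost of a round.}
The point $\theta_0=\nabla\log g(C)/\Lambda$ lies in $\Theta$, and $\ip{\theta_0}C=K/\Lambda$. By Markov's inequality, step~1 is passed with probability at most $bK/\Lambda$. So a round costs at most $(k+1)b+(bK/\Lambda)\,k\Lambda\le3kKb$ draws in expectation.

\paragraph{Number of rounds.}
Let $b\ge2\Lambda$, and put $\epsilon=\|\widehat C-C\|_C$ and $\epsilon'=\|C'-C\|_C$. By Eq.~\eqref{eq:dikin}, step~1 fails only if $\epsilon>1/2$, and a test fails with probability at most $2\epsilon+2\epsilon'$. By Eq.~\eqref{eq:norms}, $\E_q\|X\|_C^2\le K\Lambda$ and $\|X-C\|_C\le2\Lambda$. Hence
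\[
\E\epsilon\le\sqrt{K\Lambda/b},\qquad \E[\epsilon'\mid\theta]\le2\Lambda/b+\sqrt{K\Lambda/b}\le3\sqrt{K\Lambda/b}.
\]
The round fails with probability at most $8k\sqrt{K\Lambda/b}$. This is at most $1/4$ once $b\ge1024k^2K\Lambda$. Summing over rounds gives $O(k^3K^2\Lambda)$ expected draws. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

\paragraph{Lower bound.}
Add a new string $y_*$ whose feature $X_*$ attains the maximum in Eq.~\eqref{eq:general}. Let $q_\eta=(1-\eta)q+\eta\delta_{y_*}$, with mean feature $C_\eta\in\cone$. By Eq.~\eqref{eq:expand}, a target set for $q_\eta$ contains $y_*$ with probability
\[
\eta\,\ip{\nabla\log g(C_\eta)}{X_*}=\eta\Lambda+o(\eta).
\]
So an exact sampler returns $y_*$ in some set with probability $M\eta\Lambda+o(\eta)$.

Generate the draws from $q_\eta$ by replacing each draw from $q$ with $y_*$, independently with probability $\eta$. Run the sampler on both streams with the same internal randomness. The runs agree until the first replacement. Hence the run on $q_\eta$ sees $y_*$ with probability at most $\eta\,\E_q[N]$. Divide by $\eta$ and let $\eta\to0$.

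\paragraph{Exactness.}
Condition on $W'$, which fixes $t$. All densities below are relative to a pool of intensity $t$. Given $W$ with $h(W)<t$, step~2 produces a Poisson process of intensity $q(y)(t-\ip W{X(y)})$. Its density is
\[
e^{\ip WC}\prod_{y\in B}\big(1-\ip W{X(y)}/t\big).
\]
Average over $W\sim\nu_n^C$. The exponentials cancel, and on the event of no failure, $B$ has density $g(C)^nH_n(B)$.

Eq.~\eqref{eq:rule} is a valid rule by Lemma~\ref{lem:rule}. Its denominator cancels the current density. Applying Eq.~\eqref{eq:mecke} inductively, the joint density of $(S_1,\dots,S_j,B)$ after $j$ successful selections is
\[
P(S_1)\cdots P(S_j)\;g(C)^{n+j}H_{n+j}(B).
\]
For a pool of intensity $t$, the product in Eq.~\eqref{eq:H} has expectation $e^{-\ip WC}$. So the attempt returns $(S_1,\dots,S_M)$ with probability
\begin{equation}\label{eq:success}
P(S_1)\cdots P(S_M)\cdot\nu_{n+M}^C\{h<t\}.
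\end{equation}
The last factor does not depend on the sets. Given success, they are independent with law $P$.

\paragraph{Cost.}
By Lemma~\ref{lem:pos} and Chebyshev's inequality, $h(W')\ge(1-\delta)n\Lambda$ except with probability $d/(n\delta^2)\le\delta$. In that case $t\ge(1+\delta)(n+M)\Lambda$, and by the same lemma the last factor of Eq.~\eqref{eq:success} is at least $1-\delta$. So an attempt succeeds with probability at least $1-2\delta$. Also, $\E h(W')\le(1+\delta)n\Lambda$. Lemma~\ref{lem:start} and Wald's identity give
\[
\E[N]\le\frac{(1+\delta)^2}{(1-\delta)(1-2\delta)}\,(n+M)\Lambda+O(n^3K^5\Lambda).
\]
The prefactor is at most $1/(1-5\delta)\le1+\varepsilon$. Finally, $n=O(d^3\varepsilon^{-3})$ and $K\le d$. \qed

\subsection{Proof of Lemma~\ref{lem:mass}}\label{app:mass}

For $\tau\in[0,1]$, let $f_\tau(x)=\sum_{j=1}^m\tau^{j-1}x^j/j$, and write $\partial_\tau f_\tau(x)=x\beta_\tau(x)$. Define
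\[
U_\tau=\sum_yf_\tau(x_y),\quad J_\tau=\sum_yf_\tau'(x_y)a_ya_y^*,\quad A_\tau=\sum_y\beta_\tau(x_y)a_ya_y^*,
\]
and $\varrho_\tau=\pi^{-K}e^{-U_\tau}\det J_\tau$. Then $\varrho_0$ is a Gaussian density and $\varrho_1=\varrho$. Consider the flow
\begin{equation}\label{eq:flow}
\dot\zeta=\xi_\tau(\zeta)=-\tfrac12J_\tau^{-1}A_\tau\zeta .
\end{equation}
Along it, $\dot U=\zeta^*A\zeta+2\operatorname{Re}(\zeta^*J\xi)=0$. Since $U_\tau\ge\zeta^*J_0\zeta$ and $J_\tau\succeq J_0\succ0$, the flow exists on $[0,1]$ in both directions and consists of diffeomorphisms.

Put $c_y=(x\beta_\tau)'(x_y)+2f_\tau''(x_y)\,\overline{a_y^*\zeta}\;a_y^*\xi$. Along the flow, $\dot J=\sum_y\operatorname{Re}(c_y)\,a_ya_y^*$. Next, apply the Wirtinger derivative $\partial/\partial\zeta$ to $J\xi=-\frac12A\zeta$. This gives
\[
J\,\frac{\partial\xi}{\partial\zeta}=-\frac12\sum_yc_y\,a_ya_y^* .
\]
The real divergence of $\xi$ is $2\operatorname{Re}\tr(\partial\xi/\partial\zeta)$, which therefore equals $-\tr(J^{-1}\dot J)$. So $\frac d{d\tau}\log\varrho_\tau(\zeta_\tau)+\operatorname{div}\xi=0$. By Liouville's formula, the flow carries $\varrho_0$ to $\varrho_1$. \qed

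\subsection{Proof of Lemma~\ref{lem:floor}}\label{app:floor}

Expectations are under $\gamma$. Let $u=\partial V/\partial\bar z$. Integration by parts gives
\begin{equation}\label{eq:score}
\E[uz^*]=\mathbf I,\qquad \E[uu^*]=\mathbf I+s\sum_{y\in B'}\E\big[f'(x_y)+x_yf''(x_y)\big]\,v(y)v(y)^\top .
\end{equation}
Since $z^*u=|z|^2+\sum x_yf'(x_y)\ge V$, we get $\E V\le D$. Hence $\gamma(\Omega^c)\le D/R\le1/2$.

\paragraph{Upper bounds on moments.}
\citet{har04} proves that reweighting a centered Gaussian by an even log-concave density cannot increase the expectation of a convex function. The law $\gamma$ is such a reweighting of the complex Gaussian with covariance $(\mathbf I+s\Sigma)^{-1}$. As $\psi>0$, we have $s(\mathbf I+s\Sigma)^{-1}\preceq\mathbf I/(8m)$. So, for every string $y$ and integer $j\ge0$,
\[
\E[x_y^j]\le j!\,(8m)^{-j},\qquad \E|\Pi_Iz|^4\le K(K+1)\le2K^2 .
\]

\paragraph{Lower bound on the main term.}
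We have $f'+xf''=\sum_{j=1}^mjx^{j-1}$, whose expectation is at most $\sum_{j=1}^m j!(8m)^{1-j}\le2$. By Eq.~\eqref{eq:score} and a Schur complement,
\[
\E[zz^*]\succeq\E[uu^*]^{-1}\succeq(\mathbf I+2s\Sigma)^{-1}\succeq\tfrac14\big(\mathbf I-s\Sigma(2\mathbf I+s\Sigma)^{-1}\big).
\]
Since $\Pi_I$ has rank $K$, this gives $\E|\Pi_Iz|^2\ge2\psi+1/64$.

\paragraph{Error terms.}
By Eq.~\eqref{eq:F}, $R\bar\omega_I\ge|\Pi_Iz|^2\big(1-\sum_{y\in I}x_y^m-\mathbf 1_{\Omega^c}\big)$. By Cauchy--Schwarz, the two subtracted terms have expectations at most $\sqrt2K^24^{-m}\le2^{-9}$ and $\sqrt{2K^2D/R}=2^{-9}$. The claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:one}: exactness and draws}\label{app:one}

\paragraph{The law of a trial.}
Fix the pool and $G$. By Lemma~\ref{lem:mass} and Cauchy--Binet, $(\zeta,I)$ has density
\[
\pi^{-K}|\det(a_y)_{y\in I}|^2\prod_{y\in I}(-F'(x_y))\prod_{y\in B'}F(x_y).
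\]
Now integrate over $G$ with $\zeta$ fixed. The vector $z=G^*\zeta/|\zeta|$ is standard Gaussian. After a unitary change of basis, $z^*$ is the first row of $G$ and the other rows are independent of it. Hence
\[
\E\big[\,|\det(a_y)_{y\in I}|^2\bigm|z\big]=(K-1)!\,\Delta(I)\,|\Pi_Iz|^2 .
\]
The image of $\pi^{-K}d\zeta$ under $s=|\zeta|^2$ is $s^{K-1}ds/(K-1)!$. So, given the pool, $(I,s,z)$ has density
\begin{equation}\label{eq:joint}
\Delta(I)\,s^{K-1}\,\pi^{-D}e^{-V(z)}\,\omega_I(z).
\end{equation}
Step~4 uses a valid probability by Lemma~\ref{lem:floor}. The trial therefore accepts $I$ with probability $\Delta(I)H(B')$, where
\[
H(B')=\int_0^\infty s^{K-1}\psi(B',s)\,\gamma_{B',s}(\Omega)\int\pi^{-D}e^{-V(z)}\,dz\,ds .
\]
By Eq.~\eqref{eq:mecke}, an accepted set has law $P$, for every $t$. The acceptance probability is $\alpha=t^Ke_K(C)\,\E H(B)$.

We will show that $\alpha\ge2^{-12}$ whenever $t\ge128m\Lambda$. For small $c$, summing a geometric series then gives $\E[N]=O(m\Lambda)$.

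\paragraph{An integral for $\alpha$.}
For $u>0$, the numbers $b_j(u)=u^je_j(C)/\det(\mathbf I+uC)$ form the law of a sum of independent Bernoulli variables with means $u\lambda_i/(1+u\lambda_i)$. Let $\mu(u)$ and $\sigma^2(u)$ be its mean and variance.

Put $s=u/t$. Draw a complex Gaussian $z$ with covariance $(\mathbf I+uC)^{-1}$. Given $z$, let $B_u$ be Poisson with intensity $tq(y)F(x_y)$. Weighting a pool of intensity $t$ by $\prod F(x_y)$ yields this Poisson law, times the factor $e^{-t\E_q[1-F(x_y)]}$. By Eq.~\eqref{eq:F}, that factor is at least $e^{-uz^*Cz}$. Using $\gamma(\Omega)\ge1/2$, we obtain
\begin{equation}\label{eq:alpha}
\alpha\ge\frac12\int_0^\infty b_K(u)\,\E\,\psi(B_u,u/t)\,\frac{du}u .
\end{equation}

\paragraph{A window of values of $u$.}
Let $u_*=e_{K-1}(C)/e_K(C)$ and $\sigma=\sigma(u_*)$. The law $b(u_*)$ is log-concave with $b_{K-1}=b_K$, so $K-1$ and $K$ are both modes. This has three consequences.
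\begin{itemize}
\item A mode is within $1$ of the mean \citep{dar64}, so $K-1\le\mu(u_*)\le K$.
\item No atom exceeds $1/2$, so two independent copies differ with probability at least $1/2$. Hence $\sigma^2\ge1/4$.
\item Adding an independent uniform variable on $[0,1]$ gives a density bounded by $b_K(u_*)$. So $\sigma^2+\frac1{12}\ge1/(12b_K(u_*)^2)$, and $b_K(u_*)\ge1/(4\sigma)$.
\end{itemize}
Take $u=u_*e^{-\ell}$ with $0\le\ell\le1/(2\sigma)\le1$. There, $d\mu/d\log u=\sigma^2(u)\le e\sigma^2$, and so
\[
\frac{d\log b_K}{d\log u}=K-\mu(u)\le1+e\sigma^2\ell .
\]
Throughout the window, $b_K(u)\ge e^{-1-e/8}b_K(u_*)\ge1/(16\sigma)$.

\paragraph{The indicator in $\psi$.}
We claim that for $u\le u_*$ it vanishes with probability at most $1/(32K)$. If $u_*\le2\Lambda$, then $1/s\ge64m$ and it never vanishes.

Suppose that $u_*>2\Lambda$, and write $e_j'=e_j(\lambda_1,\dots,\lambda_{D-1})$. Newton's inequality gives
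\[
1/\Lambda=\lambda_D+e'_K/e'_{K-1}\le\lambda_D+1/u_* .
\]
So $\lambda_D>1/(2\Lambda)>1/u_*$. Hence $t\lambda_D\ge64m$ and $D<2\mu(u_*)\le2K$.

Since $F\ge1/2$ on $[0,1/2]$, we can couple $B_u$ with a pool of intensity $t/2$, independent of $z$, so that $B_u$ contains its members with $x_y\le1/2$. The matrix Chernoff bound \citep{tro12} says that a sum of independent positive semidefinite matrices of norm at most $L$, with total mean $\mathbf I$, is at least $\mathbf I/2$ except with probability $De^{-1/(8L)}$. It extends to Poisson sums as limits of binomial ones. With $L=2/(t\lambda_D)$, the smaller pool has $\sum vv^\top\succeq tC/4$ except with probability $De^{-4m}$.

Each $x_y$ is exponential with mean at most $1/(t\lambda_D)$. So the members with $x_y>1/2$ contribute at most $De^{-32m}/2$ to $\sum v^\top(tC)^{-1}v$ in expectation. By Markov's inequality, their total $\sum vv^\top$ is at most $tC/8$ except with probability $4De^{-32m}$. Thus $\Sigma\succeq tC/8\succeq8m\mathbf I$, except with probability $10Ke^{-4m}\le1/(32K)$.

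\paragraph{Conclusion.}
The map $Y\mapsto\tr[Y(2\mathbf I+Y)^{-1}]$ is concave and increasing on positive semidefinite matrices, and $\E[s\Sigma]\preceq uC$. So the trace in $\psi$ has expectation at most $\mu(u_*/2)$. Since $\frac a{1+a}-\frac a{2+a}\ge\frac a{2(1+a)^2}$ for $a\ge0$, we have $\mu(u_*/2)\le K-\sigma^2/2$. Therefore, on the window,
\[
\E\psi\ge\tfrac18\big(\sigma^2/2-\tfrac1{16}-\tfrac1{32}\big)\ge\sigma^2/64 .
\]
Eq.~\eqref{eq:alpha} gives $\alpha\ge\frac12\cdot\frac1{2\sigma}\cdot\frac1{16\sigma}\cdot\frac{\sigma^2}{64}=2^{-12}$. \qed

\subsection{Proof of Theorem~\ref{thm:one}: running time}\label{app:time}

We implement a trial in expected time polynomial in $|B|$ and $D$. The degree is absolute, so for small $c$ the expected total over trials is $\mathrm{poly}(D,\Lambda)$. Steps~1 and 3 are standard.

\paragraph{Step 2: computing the flow.}
Change coordinates so that $J_0=\mathbf I$. Take a point $(\tau,\zeta)$ with $U_\tau(\zeta)\le E$, where $E\ge1$. There, $|\zeta|^2\le E$, $x_y\le E$, and $(\tau x_y)^j\le mE$ for $j\le m$. A complex perturbation of $\tau x_y$ by at most $1/m$ keeps these powers below $emE$ in modulus. Each of $f_\tau/x$, $f'_\tau$ and $\beta_\tau/x$ is a polynomial in $\tau x$ of degree less than $m$, with coefficients in $[0,1]$.

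So $U$, $J$ and $A$ are polynomially bounded on a complex neighborhood of inverse-polynomial radius. Here we complexify $\tau$ and the real coordinates of $\zeta$, and polynomials may depend on $E$. Since $J\succeq\mathbf I$ at the center, Cauchy's estimate gives the same conclusion for $\xi$ and $\log\det J$ on a smaller such neighborhood.

Start Eq.~\eqref{eq:flow} from a standard Gaussian $\zeta_0$. Since $U$ is conserved, these bounds hold along the whole trajectory with $E=1+|\zeta_0|^2$. The solution is thus holomorphic in time on discs of inverse-polynomial radius. Taylor steps of half that length have error exponentially small in their order, and their coefficients come from truncated power-series arithmetic. By Gr\"onwall's inequality, errors grow by at most $e^{\mathrm{poly}}$. So $b$ bits of $\zeta_1\sim\varrho$ cost $\mathrm{poly}(|B|,D,E,b)$ operations.

\paragraph{Step 2: an exact value.}
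Choose a decreasing inverse polynomial $r(E)$ such that $U_1$ and $\log\varrho$ change by at most $1$ within distance $r(E)$ of any point with $U_1\le E$. In a uniformly shifted dyadic grid, call a cube of side at most $1$ \emph{fine} if its diameter is at most $r(U_1(\text{center}))$. Any cube of side at most $1$ and diameter at most $r(|\zeta_0|^2+1)$ that contains $\zeta_1$ is fine. The maximal fine cubes partition $\Cx^K$.

Compute bits until the first cube of that diameter containing $\zeta_1$ is identified. Because of the shift, $b$ extra bits are needed with probability $O(K2^{-b})$. Take its maximal fine ancestor, and draw a new point from $\varrho$ restricted to that cube, by rejection from the uniform law. This takes $O(1)$ expected proposals, and the new point has law exactly $\varrho$. Each fixed moment of $|\zeta_0|^2$ is polynomial in $K$, so the expected cost is polynomial.

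\paragraph{Step 4: an auxiliary kernel.}
Assume $\psi>0$. Put $\beta=\psi/R\le1/2$, $\epsilon=1/(512R)$ and $\bar\omega=\bar\omega_I$. We construct a kernel $Q$ on $\Omega$, simulable in polynomial time, that preserves $\gamma(\cdot\mid\Omega)$ and satisfies
\begin{equation}\label{eq:Q}
Q\bar\omega(z)\ge\beta+\epsilon\qquad\text{for all }z\in\Omega .
\end{equation}
Let $f(x_R)=R$. Take a $C^2$ function $\tilde f$ with $0\le\tilde f''\le f''$ that equals $f$ up to $x_R$ and is affine beyond $x_R+1/m$. Define $\tilde V$ and $\tilde\gamma$ from $\tilde f$. Then $\{\tilde V\le R\}=\Omega$, and $\tilde V=V$ there. Also $\tilde\gamma(\Omega)\ge1/2$, by the argument in App.~\ref{app:floor}.

Use coordinates in which $|z|^2+\sum_{B'}x_y$ is the squared norm. Then $\tilde V$ is $2$-strongly convex and $L$-smooth for a polynomial $L$. For a $C^2$ potential with these properties on $\R^{2D}$, random-walk Metropolis with proposal variance $1/(2LD)$ has spectral gap at least a constant times $1/(LD)$ \citep[Thm.~1]{alpw24}.

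From any point, this walk moves with probability bounded below. Indeed, with probability at least $1/4$ the increment has nonpositive inner product with the gradient and squared length at most $2/L$. After its first move from a point of $\Omega$, its density relative to $\tilde\gamma$ is at most $e^{\mathrm{poly}}$, because the density of $\tilde\gamma$ is at least $\pi^{-D}e^{-R}$ on $\Omega$. So polynomially many steps bring it within total variation $\epsilon$ of $\tilde\gamma$, from every start in $\Omega$.

Let $Q$ run that many steps and return to its start if the endpoint is outside $\Omega$. By reversibility, $Q$ preserves $\gamma(\cdot\mid\Omega)$. Moreover, $Q\bar\omega\ge\frac12\E_\gamma\bar\omega-\epsilon$, so Lemma~\ref{lem:floor} gives Eq.~\eqref{eq:Q}.

\paragraph{Step 4: the coin.}
We combine Kac's return-time identity with a Bernoulli factory; see \citet{ldl14} for a related construction. From a state $z\in\Omega$, run the following loop.
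\begin{itemize}
\item Accept with probability $\beta$.
\item Otherwise, with probability $Q(1-\bar\omega)(z)/(1-\beta)$, move to a state drawn proportionally to $Q(z,dz')(1-\bar\omega(z'))$ and repeat.
\item Otherwise, reject.
\end{itemize}
By Eq.~\eqref{eq:Q}, the second probability is at most $1-\epsilon$. \citet{hub16} turns flips of a $p$-coin into a flip of a $\lambda p$-coin with $O(\lambda/\epsilon)$ expected flips, provided $\lambda p\le1-\epsilon$. So this decision has polynomial expected cost. The new state is drawn by rejection, which uses at most one expected call to $Q$ per iteration, since a move occurs with probability $Q(1-\bar\omega)(z)$. The expected number of iterations is at most $1/\epsilon$.

The loop's acceptance probability $a(z)$ satisfies $a=\beta+Q((1-\bar\omega)a)$. Integrating against the invariant law gives $\E_\gamma[\bar\omega a]=\beta\,\gamma(\Omega)$.

By Eq.~\eqref{eq:joint}, given $(B,I,s)$, the vector $z=G^*\zeta/|\zeta|$ has density $\omega_I/\E_\gamma\omega_I$ relative to $\gamma$. Start the loop from this $z$ with probability $R\bar\omega(z)/\omega_I(z)$, and reject otherwise. The total acceptance probability is
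\[
R\,\E_\gamma[\bar\omega a]/\E_\gamma\omega_I=\psi\,\gamma(\Omega)/\E_\gamma\omega_I,
\]
as step~4 requires. \qed

\subsection{Proof of Theorem~\ref{thm:log}}\label{app:log}

\paragraph{A random instance.}
Let $\varphi_1,\dots,\varphi_{2K}$ be independent and uniform on $[0,\pi]$, and put $\theta_i=(3+\cos\varphi_i)/2\in[1,2]$. Group $i$ has two strings. The string $y_i$ has probability $\theta_i/L$, and its feature is the $i$th coordinate vector. The other has probability $(2-\theta_i)/L$ and feature $0$. One further string with feature $0$ takes the remaining mass. By Eq.~\eqref{eq:range}, $\Lambda\le L$.

Let $n$ be the largest odd integer with $14^n\le K^{1/4}$, and define
\[
Y(S)=\sum_{i:\,y_i\in S}\cos(n\varphi_i).
\]
All limits below are as $K\to\infty$, uniformly in $D$ and $L$.

\paragraph{Under the target, $Y$ is large.}
Choose $a\in[1,2]$ so that the numbers $p_i=\theta_i/(\theta_i+a)$ sum to $K$. The target includes each $y_i$ independently with probability $p_i$, conditioned on size $K$. An integer mean is a mode \citep{dar64}, so the conditioning event has probability at least $1/(2K+1)$. By Hoeffding's inequality,
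\[
Y=\sum_ip_i\cos(n\varphi_i)+O(\sqrt{K\log K})
\]
with probability $1-o(1)$. For a fixed $a\in[1,2]$, put $A=3+2a\in[5,7]$. The Fourier series of $1/(A+\cos\varphi)$ gives, for odd $n$,
\[
\E\Big[\frac{\theta_i\cos(n\varphi_i)}{\theta_i+a}\Big]=\frac{2a}{\sqrt{A^2-1}}\big(A+\sqrt{A^2-1}\big)^{-n}\ge\tfrac25\,14^{-n}.
\]
The centered sum over $i$ and its derivative in $a$ both have variance $O(K)$. So the supremum of its absolute value over $a\in[1,2]$ has expectation $O(\sqrt K)$. Since $K14^{-n}\ge K^{3/4}$, we get $Y\ge\frac12K14^{-n}$ with probability $1-o(1)$.

\paragraph{After few draws, $Y$ is small.}
Let $t=\lfloor nL/(56e)\rfloor$, and let $S$ be any function of the first $t$ draws and the sampler's randomness. Given these, the $\varphi_i$ are independent. If group $i$ was drawn fewer than $n$ times, the posterior density of $\varphi_i$ is a polynomial in $\cos\varphi_i$ of degree less than $n$. Then $\cos(n\varphi_i)$ has posterior mean zero.

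The expected number of other groups is at most $2K\binom tn(2/L)^n\le2K\,28^{-n}$. The conditional variance of $Y$ is at most $2K$. Hence
\[
\E|Y|\le2K\,28^{-n}+\sqrt{2K}=o(K14^{-n}).
\]

\paragraph{Conclusion.}
A sampler with total variation error at most $1/2$ has $Y\ge\frac12K14^{-n}$ with probability at least $1/2-o(1)$. The probability that it does so and stops within $t$ draws is $o(1)$. So $\Pr[N>t]\ge1/2-o(1)$, averaged over the instances. For large $K$, some instance has $\E[N]\ge t/3\ge c_0L\log K$. \qed

\end{document}
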